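# Lot Sizing with General Ordering Costs: The Price of Stationarity and Optimal Randomized Rounding

Claude

*Autonomous unpublished manuscript*

We study lot sizing with constant demand rates and linear holding costs when the joint ordering cost is monotone and subadditive, but not necessarily submodular. For submodular costs, stationary policies, which replenish each item at equal intervals, are known to come within about 2% of the optimum. We show that no constant guarantee survives without submodularity. With $n$ items, the worst-case ratio of the best stationary policy to the best dynamic policy is $\Theta(\sqrt{\log n})$. The upper bound holds on every acyclic network. The lower bound holds already for joint replenishment, with arbitrary real intervals and phases. When the ordering cost is the length of an uncapacitated delivery tour in a general metric, the worst-case ratio is still $\Omega((\log n/\log\log n)^{1/4})$.

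For joint replenishment with an explicit list of order types, we also determine the approximability of the dynamic optimum. Randomized rounding comes arbitrarily close to the ratio $\sqrt2$ with a variable base period and $1.543\ldots$ with a fixed one. Under long-run resource constraints the ratios are $2$ and $2.163\ldots$. None of the four can be improved unless P = NP.

## 1. INTRODUCTION

A set $N$ of $n$ items is arranged in an acyclic network $G$, where an arc $(i,j)$ means that one unit of $i$ goes into each unit of $j$. Each sink $j$ faces external demand at a constant rate $d_j$. Production is instantaneous and shortages are forbidden. Item $i$ has an echelon holding cost rate $h_i\ge0$.

The ordering cost is described by a family $\mathcal F$ of subsets of $N$, called *order types*, whose union is $N$. An order of type $S$ costs $K(S)>0$ and may replenish any of the items of $S$ in any quantities. Several orders may be placed at the same instant. Replenishing a set of items thus costs as much as its cheapest cover. Every monotone subadditive function that is positive on nonempty sets arises in this way. Two examples are:

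- *Multiple suppliers.* Each type is the catalogue of a supplier who charges a fixed fee per delivery.
- *Routing.* The items are retailers in a metric space, and $K(S)$ is the length of a shortest tour through $S$ and a depot.

A *policy* places finitely many orders in each bounded interval and specifies which items they replenish. All items are replenished at time 0. Let $a_i(t)$ be the time elapsed at $t$ since the last replenishment of $i$. For a directed path $P=(i_1,\dots,i_r)$ ending at a sink, let $a_P(t)$ be the least value of $t-s_1$ over sequences $s_1\le\dots\le s_r\le t$ in which $i_j$ is replenished at time $s_j$. This is the age of the unit of $i_1$ that reaches the customer along $P$ at time $t$, when everything is produced as late as possible.

With $H_P=h_{i_1}d_{i_r}/2$, as in the path accounting of Roundy (1986), the cost of the policy is

$$\limsup_{\tau\to\infty}\frac1\tau\Big(\sum_{\text{orders in }[0,\tau]}K(S)+\sum_P2H_P\int_0^\tau a_P(t)\,dt\Big).\tag{1}$$

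Formula (1) charges the holding cost of a unit when the unit is sold. It is therefore a lower bound on the physical cost. The two agree when replenishment intervals are bounded, as they are in every policy we construct. The *joint replenishment problem* (JRP) is the case in which $G$ has no arcs. Its paths are single items, and we assume $H_i>0$.

In the *variable base* model, orders may be placed at any time. In the *fixed base* model, they may be placed only at integer times. A policy is *stationary* if the replenishment times of each item $i$ after time 0 are the positive terms of a progression $\phi_i+T_i\mathbb Z$. The orders that provide these replenishments may change freely over time. In a *power-of-two* policy, every $\phi_i$ is zero and every $T_i$ is a power of two. We write $Z^*\le Z_{\rm stat}\le Z_{\rm pow}$ for the infimum of (1) over all policies, stationary policies and power-of-two policies.

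Roundy (1985, 1986) established the 94% and 98% guarantees for power-of-two policies, the latter with an optimized time unit. Federgruen, Queyranne and Zheng (1992) extended them to monotone submodular ordering costs. Teo and Bertsimas (2001) rederived these bounds by randomized rounding. They also obtained the ratio 1.44 for submodular costs with resource constraints, and showed that stationary policies are 95.8% effective against dynamic policies for the classical fixed base JRP. Their work suggests two questions. How much of the effectiveness of stationary policies is due to the form of the ordering cost? And what can randomized rounding achieve when that form is not assumed?

For costs that are not submodular, Herer and Roundy (1997) bound the performance of power-of-two policies in terms of the distance of the cost from a submodular function. Fukunaga, Nikzad and Ravi (2014) give constant-factor approximations for inventory routing within a class of periodic policies. Bosman et al. (2017) study routing with a deadline between consecutive visits in place of holding costs. They prove a logarithmic guarantee for synchronized power-of-two schedules and show that their analysis is tight. We know of no earlier unbounded separation between dynamic policies and *all* stationary policies. Such a separation must rule out staggered phases and unrelated intervals, which can greatly reduce subadditive ordering costs.

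Our contributions are the following.

1. **The price of stationarity is $\Theta(\sqrt{\log n})$.** On every network, $Z_{\rm pow}\le4\sqrt{\ln 4n}\,Z^*$. Conversely, there are JRP instances with multiple suppliers and equal fees in which $Z_{\rm stat}=\Omega(\sqrt{\log n})\,Z^*$. Both statements hold in both base period models.

2. **Stationary policies have no constant guarantee for routing costs.** There are JRP instances with tour costs in which $Z_{\rm stat}=\Omega((\log n/\log\log n)^{1/4})\,Z^*$.

3. **Randomized rounding has the best possible guarantee for the JRP with an explicit list $\mathcal F$.** Each ratio in the table below is achievable up to any $\varepsilon>0$ in polynomial time. Approximating $Z^*$ within any smaller ratio is NP-hard. Here $\gamma_0$ is the positive root of $\gamma=\coth(\gamma/2)$.

| | Variable base | Fixed base |
|---|---|---|
| No resource constraints | $\sqrt2$ | $\gamma_0\approx1.543$ |
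| Long-run resource constraints | $2$ | $\coth(1/2)\approx2.164$ |

The rounding in the third result adapts a known idea. Bar-Noy et al. (2002), for periodic maintenance, and Talak, Karaman and Modiano (2020), for arbitrary families of wireless links, show that scheduling at random loses a factor of at most 2 in mean age. The new part of that result is that the resulting lot sizing bounds are exact thresholds.

We treat the third result first, in §2, because its algorithm is used later. Section 3 determines the price of stationarity, and §4 deals with routing costs.

## 2. RANDOMIZED ROUNDING AND GENERAL ORDERING COSTS

This section concerns the JRP. We allow *resource constraints*: an order of type $S$ uses $c_{rS}\ge0$ units of resource $r$, and the long-run average use of that resource may not exceed $C_r>0$.

### 2.1. The Relaxation

Let $y_S$ be the frequency of orders of type $S$, and consider the convex program

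$$\begin{aligned}(P)\qquad Z_R=\min\ &\sum_SK(S)y_S+\sum_iH_iT_i\\ \text{s.t. }&\sum_{S\ni i}y_S\ge1/T_i\quad\text{for all }i,\\ &\sum_Sc_{rS}y_S\le C_r\quad\text{for all }r,\\ &y\ge0,\quad T>0.\end{aligned}$$

In the fixed base model we add the constraints $T_i\ge1$. When $\mathcal F$ is listed explicitly, $(P)$ can be solved within a factor $1+\varepsilon$ in polynomial time.

**Proposition 1.** $Z_R\le Z^*$.

*Proof.* Take a policy of finite cost. Choose integer horizons $\tau\to\infty$ along which the number of orders of each type $S$, divided by $\tau$, converges to some $y_S$. Put $f_i=\sum_{S\ni i}y_S$.

The replenishments of $i$ cut $[0,\tau]$ into at most $(f_i+o(1))\tau$ intervals, and $2\int_0^\tau a_i$ is the sum of their squared lengths. By the Cauchy–Schwarz inequality, this sum is at least $\tau/(f_i+o(1))$. In particular, $f_i>0$. In the fixed base model the sum is also at least $\tau$.

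Hence $y$, together with $T_i=1/f_i$ or $T_i=\max(1,1/f_i)$ respectively, is feasible and costs no more than the policy. □

### 2.2. The Rounding Algorithm

Power-of-two rounding synchronizes the items. The following algorithm instead runs each order type on its own independent clock.

**Algorithm A.**

1. Take a feasible solution $(y,T)$ of $(P)$ and a parameter $\alpha>0$.
2. For each $S$ with $y_S>0$, draw $U_S$ independently and uniformly from $(0,1]$.
3. Order $S$ at the times $(U_S+j)/(\alpha y_S)$, $j=0,1,\dots$, and replenish all items of $S$.
4. In the fixed base model, round each order time up to an integer.

An item that belongs to several types is generally replenished at unequal intervals. Define

$$\psi(\alpha)=\begin{cases}2\int_0^\infty e^{-\alpha x}\,dx=2/\alpha&\text{(variable base)},\\[2pt] 1+2\sum_{x\ge1}e^{-\alpha x}=\coth(\alpha/2)&\text{(fixed base)}.\end{cases}$$

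**Theorem 1.** *Algorithm A incurs $\alpha$ times the ordering cost and resource use of $y$. Its expected holding cost is at most $\psi(\alpha)\sum_iH_iT_i$.*

*Proof.* The first assertion is immediate. For the second, consider the phases $(\alpha y_St-U_S)\bmod1$. At each time $t$ they are independent and uniform, and they evolve by a measure-preserving rotation of a torus. After an initial interval, the ages are bounded functions of the phases. In the fixed base model we apply this at integer times. By the ergodic theorem, expected long-run averages may be computed with uniform phases.

Before Step 4, the probability that no type containing $i$ is ordered in $(t-x,t]$ is

$$\prod_{S\ni i}(1-\alpha y_Sx)^+\le e^{-\alpha x/T_i}.$$

In the variable base model, integration over $x$ gives $2E(a_i(t))\le2T_i/\alpha$.

In the fixed base model, the same expression bounds the probability that $a_i(t)\ge x$ for integers $t$ and $x$. The mean age over $[t,t+1)$ is $a_i(t)+1/2$, and twice its expectation is at most

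$$1+2\sum_{x\ge1}e^{-\alpha x/T_i}=\coth\frac{\alpha}{2T_i}\le T_i\coth\frac\alpha2.$$

The last step uses $T_i\ge1$ and the fact that $z\coth z$ is increasing. □

Without resource constraints we choose $\alpha=\psi(\alpha)$, and with them we choose $\alpha=1$. These choices give the four ratios of §1.

**Derandomization.** Replace each rate $\alpha y_S$ by a number in $[(1-\varepsilon)\alpha y_S,\alpha y_S]$ that is a rational multiple of $\sqrt{p_S}$, where the $p_S$ are distinct primes. Set all $U_S=1$. The new rates and the number 1 are linearly independent over the rationals. By Weyl's theorem, the phases are equidistributed on the torus, over both real and integer times. The ages are Riemann integrable functions of the phases, so the calculation above bounds their actual time averages. This deterministic policy has ratio at most $\max\{\alpha,\psi((1-\varepsilon)\alpha)\}$ relative to $(y,T)$.

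### 2.3. Optimality of the Four Ratios

We use the coverage theorem of Feige (1998), in the form given by Feige, Lovász and Tetali (2004). For all constants $c_0,\delta>0$, given a set system and an integer $k$, it is NP-hard to distinguish between the following cases:

- **(Y)** Some $k$ sets cover all elements.
- **(N)** For every $j\le c_0k$, any $j$ sets leave at least a fraction $(1-1/k)^j-\delta$ of the elements uncovered.

Instances with bounded $k$ can be decided by enumeration, so we may take $k$ large. After adjusting the constants, we may therefore assume in case (N) that any $j$ sets leave at least a fraction $e^{-j/k}-\delta$ uncovered, for *every* $j\ge0$. We may also assume that every element lies in some set. The reduction below is in the spirit of that of Guha and Khuller (1999) for facility location.

**Theorem 2.** *In each of the four JRP models with explicitly listed order types, it is NP-hard to approximate $Z^*$ within any constant smaller than the ratio in the table of §1. This holds with equal costs $K(S)$, equal coefficients $H_i$, and at most one resource constraint.*

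*Proof.* Let the items be the $n$ elements and the order types be the sets. Put $K(S)=1/k$ and $H_i=H/n$, where $H$ is a constant chosen below. In the constrained models, each order uses $1/k$ units of one resource whose budget is 1.

In case (Y), ordering the $k$ covering sets at every integer time is feasible and costs $1+H$.

In case (N), take a policy of finite cost and integer horizons along which its ordering cost rate converges to some $\alpha$. Fix $x>0$. For $t\ge x$, let $j(t)$ be the number of orders in $(t-x,t]$. At least a fraction $e^{-j(t)/k}-\delta$ of the items have $a_i(t)\ge x$. The time average of $j(t)/k$ is at most $\alpha x+o(1)$. By Jensen's inequality, the time average of that fraction is at least $e^{-\alpha x}-\delta-o(1)$. The same argument applies to averages over integer $t$ when $x$ is an integer.

Let $\psi_X$ be obtained by truncating the integral or sum defining $\psi$ at an integer $X$. Integrating or summing over $x\le X$ shows that the policy costs at least

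$$\alpha+H\psi_X(\alpha)-2H\delta X.\tag{2}$$

Without resource constraints, let $\gamma=\psi(\gamma)$ and $H=-1/\psi'(\gamma)$. By convexity, the minimum of $\alpha+H\psi(\alpha)$ is $\gamma(1+H)$. The continuous functions $\alpha+H\psi_X(\alpha)$ increase to $\alpha+H\psi(\alpha)$, and their minimizers lie in a fixed compact interval. Their minima therefore converge to $\gamma(1+H)$. Taking $X$ large and then $\delta$ small brings the ratio between the two cases arbitrarily close to $\gamma$. A close rational approximation of $H$ has the same effect.

With the resource constraint, $\alpha\le1$, so (2) is at least $H(\psi_X(1)-2\delta X)$. Taking $H$ and $X$ large and then $\delta$ small brings the ratio arbitrarily close to $\psi(1)$. □

## 3. THE PRICE OF STATIONARITY

From now on there are no resource constraints unless we say otherwise.

### 3.1. Power-of-Two Policies on General Networks

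We round a dynamic policy directly, by inspecting it at one random instant.

**Algorithm B.**

1. Take a policy and an integer horizon $\tau$. Draw $t$ uniformly from $(0,\tau)$.
2. For each item $i$, select an order $o(i)$ that last replenished $i$ before $t$.
3. Let $\lambda=\sqrt{\ln4n}$. For a selected order $o$ placed at time $s_o$, let $T_o$ be the smallest power of two that is at least $\lambda(t-s_o)$. In the fixed base model, also require $T_o\ge1$.
4. Repeat each selected order $o$ at all multiples of $T_o$. Replenish item $i$ only through the repetitions of $o(i)$.

**Theorem 3.** *For every acyclic network and every family of order types, $Z_{\rm pow}\le4\sqrt{\ln4n}\,Z^*$ in both base period models.*

*Proof.* Let $A$ and $B$ be the average ordering and holding costs of the given policy over $[0,\tau]$. For every order $o$ placed before $t$, with cost $K_o$, put $w_o=K_o/(t-s_o)$. Then

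$$\Pr(w_o>4A\text{ for some }o)\le\sum_o\frac{K_o}{4A\tau}=\frac14,$$

$$E\Big(\sum_{o:\ A/n\le w_o\le4A}w_o\Big)\le\sum_o\frac{K_o}{\tau}\int_{K_o/(4A)}^{nK_o/A}\frac{dx}x=A\lambda^2,$$

$$E\Big(\sum_P2H_Pa_P(t)\Big)=B.$$

Since $1/4+1/3+1/3<1$, there is a $t$ at which all $w_o\le4A$, the second sum is at most $3A\lambda^2$, and the third is at most $3B$. Fix such a $t$.

At most $n$ orders are selected, so those with $w_o<A/n$ have total weight at most $A$. The new ordering cost is thus at most

$$\frac1\lambda\sum_{o\text{ selected}}w_o\le\frac{A+3A\lambda^2}{\lambda}\le4\lambda A.$$

The new holding cost is $\sum_PH_P\max_{i\in P}T_{o(i)}$. Note that $t-s_{o(i)}=a_i(t)\le a_P(t)$ for $i\in P$. In the variable base model $T_{o(i)}\le2\lambda a_i(t)$, so the holding cost is at most $3\lambda B$. In the fixed base model $T_{o(i)}\le1+2\lambda a_i(t)$. This adds at most $\sum_PH_P$, which is at most $B$ because $a_P(t)\ge t-\lfloor t\rfloor$ for all $t$.

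In either case the total cost is at most $4\lambda(A+B)$. Let $\tau\to\infty$ and take the infimum over policies. □

### 3.2. A Matching Lower Bound for All Stationary Policies

Two observations are used here and in §4. First, a stationary JRP policy costs $A+B$, where $A$ is its long-run ordering cost and $B=\sum_iH_iT_i$. We have $A+B\ge2\sqrt{AB}$, and rescaling time leaves $AB$ unchanged. It suffices to bound $AB$ in the variable base model, where we may normalize $B$ as we please.

Second, if $T_i\le\theta$, then the replenishment times of $i$ contain the positive terms of a progression with difference in $(\theta/2,\theta]$. To see this, multiply $T_i$ by a suitable power of two. We call this step *thinning*.

**Theorem 4.** *For every integer $L\ge1$ there is a JRP instance with at most $16^L$ items, in which all order types cost 1, such that $Z^*\le4$ and $Z_{\rm stat}\ge\sqrt L/12$ in both base period models.*

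The instance has items on $L$ time scales, and in a dynamic policy each order serves all scales at once. We show that three equally spaced replenishments for many items require either a repeated supplier or large batches of simultaneous orders. On average, an order can contribute in these ways to only a bounded number of scales.

*Proof.* **The instance.** Let $q=2^L$. The group $\Pi=PGL_2(\mathbb F_q)$ has $q^3-q$ elements and acts 3-transitively on the $q+1$ points of the projective line. For $k=1,\dots,L$, fix a set $E_k$ of $2^{L-k}$ points.

The items of *level* $k$ are the pairs $(k,g)$ with $g\in\Pi$. Each point $x$ defines an order type, and we set

$$S_x=\{(k,g):g(x)\in E_k\},\qquad H_{(k,g)}=\frac{2^{-k}}{L|\Pi|}.$$

By 3-transitivity:

$$\text{for }j\le3,\text{ at most a fraction }2^{-kj}\text{ of level }k\text{ lies in }j\text{ given distinct types.}\tag{3}$$

Each item of level $k$ lies in exactly $2^{L-k}$ types. Thus $y_{S_x}=1/q$ and $T_{(k,g)}=2^k$ are feasible for $(P)$, with value $2+1/q\le5/2$. Theorem 1 gives $Z^*\le5\gamma_0/2<4$.

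**One level and one window.** Take a stationary policy, normalized so that $B=1/4$. Since $B$ is the mean of $T_{(k,g)}/2^k$ over all items, at most a quarter of the items have $T_{(k,g)}>2^k$. Call level $k$ *active* if at least half of its items have $T_{(k,g)}\le2^k$. At least $L/2$ levels are active.

A *dyadic interval* is an interval of the form $(r2^j,(r+1)2^j]$ with integers $r,j\ge0$. Fix an active level $k$ and a dyadic interval $I$ of length $2^{k+2}$. Let $b_t$ be the number of orders placed at time $t$, and put

$$u_t=\min(1,2^{-k}b_t),\qquad X_I=\sum_{t\in I}u_t^{3/2}.$$

Let $Y_I$ be the number of types that are ordered at two times in $I$ more than $2^{k-1}$ apart.

By thinning, at least half of the items of level $k$ are replenished at three equally spaced times $t_1<t_2<t_3$ in $I$, with spacing greater than $2^{k-1}$. For each such item, consider the three types that replenish it.

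If two of these types coincide, the item belongs to a type counted by $Y_I$. By (3), such items form at most a fraction $2^{-k}Y_I$ of the level.

Suppose instead that the three types are distinct. For given $t_1,t_2,t_3$, the fraction of items for which this is possible is at most $u_{t_1}u_{t_2}u_{t_3}$. This follows from (3) and a union bound over the choices of types at those times $t_j$ with $u_{t_j}<1$.

The product $u_{t_1}u_{t_2}u_{t_3}$ is at most the product of its two largest factors raised to the power $3/2$. Any two times belong to at most three 3-term progressions. Summing over all progressions in $I$, we obtain

$$\frac12\le2^{-k}Y_I+3\sum_{s<t}(u_su_t)^{3/2}\le2^{-k}Y_I+\frac32X_I^2.$$

If $X_I\le1/2$, then $\frac32X_I^2\le X_I$. Hence, in all cases,

$$Y_I+2^kX_I\ge2^{k-1}.\tag{4}$$

**Summing over levels.** Let $\tau$ be a multiple of $2^{L+2}$, and let $\nu$ be the number of orders in $(0,\tau]$. Sum (4) over the active levels and over their intervals in $(0,\tau]$. Each active level contributes $\tau/8$ to the right side, for a total of at least $L\tau/16$.

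For every $b\ge1$,

$$\sum_{k\ge1}2^k\min(1,2^{-k}b)^{3/2}\le\sum_{2^k\le b}2^k+b^{3/2}\sum_{2^k>b}2^{-k/2}\le6b.$$

The terms $2^kX_I$ therefore total at most $6\nu$.

Let $\nu_j\le\nu$ count the pairs consisting of a type and a dyadic interval of length $2^j$ in $(0,\tau]$ in which that type is ordered. A type counted by $Y_I$ appears in at least two dyadic subintervals of $I$ of length $2^{k-1}$. Thus the terms $Y_I$ of level $k$ total at most $\nu_{k-1}-\nu_{k+2}$. These differences are nonnegative, and their sum over all $k$ is at most $\nu_0+\nu_1+\nu_2\le3\nu$.

It follows that $9\nu\ge L\tau/16$, so $A\ge L/144$. Therefore $AB\ge L/576$ and $A+B\ge\sqrt L/12$. □

**Remark 1.** A single resource constraint increases the loss to $\Omega(\log n)$. In the same instance, allow $3/2$ orders per unit time and make their cost negligible. Algorithm A has holding cost at most $\coth(1/2)$, while every feasible stationary policy has $B\ge L/864$. For submodular costs and one linear resource constraint, the variable base bound of Teo and Bertsimas (2001) is 1.06.

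## 4. ROUTING COSTS

We now consider the JRP in which $K(S)$ is the length of a shortest tour through $S$ and a depot. The proof of Theorem 4 does not apply, because a vehicle can switch between two routes wherever they meet.

**Theorem 5.** *For every integer $L\ge2$ there is a routing instance with $n$ retailers, where $L\le\log_2n=O(L^2\log L)$, such that $Z^*\le4$ and $Z_{\rm stat}\ge\sqrt L/8$ in both base period models. Along this family,*

$$Z_{\rm stat}/Z^*=\Omega\big((\log n/\log\log n)^{1/4}\big).$$

We replace edges recursively by a fixed graph, as in the diamond construction of Imase and Waxman (1991). The main work is to find a graph that defeats all choices of intervals and phases. Arithmetic progressions admit few patterns of frequent coincidence, and a random graph fits none of them. A stationary policy must then either make detours or concentrate its traffic on a few edges. We show that these losses add up over the levels of the recursion.

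### 4.1. The Basic Graph

Set

$$m=20L,\quad D=4m^2L,\quad M=3mD^m,\quad\Delta=2mM^3,\quad W=\big(\Delta(3D)^m\big)^2,\quad Q=WD.$$

Then $\log(mQ)=O(L\log L)$.

The multigraph $\Gamma$ has layers $V_0=\{s\},V_1,\dots,V_{m-1},V_m=\{s'\}$. Each internal layer has $W$ vertices, and $s,s'$ are the *terminals*. For each of $D$ colors, $\Gamma$ contains the following edges of that color:

- one edge from $s$ to each vertex of $V_1$;
- a perfect matching between each two consecutive internal layers;
- one edge from each vertex of $V_{m-1}$ to $s'$.

Thus $\Gamma$ has $mQ$ edges. A path is *forward* if every step moves to the next layer.

Suppose that some internal vertices $v$ are assigned progressions $\phi_v+T_v\mathbb Z$. Call such a vertex *rare* if fewer than $2m$ vertices have the same progression. The *resonance graph* of the assignment joins two distinct rare vertices $u,v$ if their progressions intersect and $aT_u=bT_v$ for some integers $1\le a,b\le M$.

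**Lemma 1.** *The matchings can be chosen so that, for every assignment, some set of at most $4m^2W$ edges of $\Gamma$ meets every forward path whose ends are adjacent in the resonance graph.*

*Proof.* We first count resonance graphs. Fix a vertex $u$ and a reference point $\phi_u$ in its progression. The progression of a neighbor $v$ has difference $aT_u/b$ and contains $\phi_u+jT_u$ for some integer $j$. Since $aT_u=bT_v$, we may take $0\le j<a$. The triple $(a,b,j)$ determines this progression and a reference point in it. There are at most $M^3$ triples, so every degree is at most $2mM^3=\Delta$.

Take a rooted spanning forest of a resonance graph, and record the parent and the triple of each nonroot vertex. This record determines the progressions in each component up to a common shift and rescaling of time. It therefore determines the graph. The number of resonance graphs is thus at most

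$$(1+mWM^3)^{mW}\le(W\Delta)^{mW}\le W^{3mW/2}.$$

This family of graphs does not depend on the matchings.

Now choose the matchings independently and uniformly at random. One matching contains $\ell\le W$ prescribed edges with probability at most

$$\frac{(W-\ell)!}{W!}\le(W!)^{-\ell/W}\le(3/W)^\ell.$$

By independence, any $\ell$ distinct colored edges between internal layers are all present with probability at most $(3/W)^\ell$.

Fix a resonance graph. There are at most $mW\Delta\cdot W^{\ell-1}D^\ell$ possible colored forward paths of length $\ell$ whose ends are adjacent in it. Give each the weight $(3/W)^\ell$. The total weight is at most

$$m\Delta\sum_{\ell=1}^{m-2}(3D)^\ell\le m\sqrt W.$$

Put $r=4mW$. The probability that $\Gamma$ contains $r$ edge-disjoint paths of this kind is at most

$$\frac{(m\sqrt W)^r}{r!}\le\Big(\frac{3m\sqrt W}{r}\Big)^r\le W^{-2mW}.$$

By the union bound, some choice of matchings avoids this event for all resonance graphs. For any assignment, the edges of a maximal family of edge-disjoint such paths then form the required set. □

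Fix these matchings. The next lemma gives the loss in one copy of $\Gamma$. A vertex is *due* at the times of its progression.

**Lemma 2.** *Let at least half of the internal vertices have progressions with differences in $(W/2,W]$, and let $\tau$ be a positive multiple of $MW$. For $t\in(0,\tau]$, let $F_t$ be a set of edges, empty for all but finitely many $t$, that connects each vertex due at $t$ to a terminal. Put*

$$\xi=\frac1\tau\#\{t:F_t\text{ connects }s\text{ to }s'\},\qquad x(e)=\frac Q\tau\#\{t:e\in F_t\}.$$

*For a uniformly random edge $e$, we have $E(x(e))\ge\xi$. If $\xi\le L$, then*

$$E(x(e))-\xi+E\big(x(e)\,\mathbf 1\{x(e)>L\}\big)\ge\frac18.\tag{5}$$

*Proof.* Let $\chi_t=1$ if $F_t$ connects the terminals, and $\chi_t=0$ otherwise. The *excess* $z_t=|F_t|-m\chi_t$ is nonnegative, and $E(x(e))-\xi=\sum_tz_t/(m\tau)$. This proves the first assertion.

Call an edge *heavy* if $x(e)>L$, and let $\eta_t$ be the number of heavy edges in $F_t$. Inequality (5) is equivalent to

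$$\sum_t(z_t+\eta_t)\ge m\tau/8.$$

Let $n_t$ be the number of vertices due at $t$. A spanning forest rooted at the terminals shows that $n_t\le|F_t|$. If $\chi_t=0$, this gives $n_t\le z_t$. If $n_t\ge2m$, it gives $n_t\le2z_t$. In these two cases set $g_t=0$.

At every remaining time, all due vertices are rare and $F_t$ contains a simple $s$–$s'$ path. Fix one such path. If it has $b$ backward steps, it has $m+2b$ edges, so at most $z_t-2b$ due vertices lie off the path.

Consider the segments of the path between consecutive due vertices. Call a segment *clean* if it is forward and has no heavy edge, and let $g_t$ be the number of clean segments. At most $b+\eta_t$ segments are not clean, so at most $1+b+\eta_t+g_t$ due vertices lie on the path. Consequently, at all times,

$$n_t\le2z_t+\eta_t+g_t+\chi_t.\tag{6}$$

We bound the total number of clean segments in two cases.

*Case (a). The ends are adjacent in the resonance graph.* The segment contains one of the at most $4m^2W$ edges supplied by Lemma 1, and that edge is not heavy. Such an edge belongs to at most $L\tau/Q$ sets $F_t$, and to at most one segment at each time. The number of these segments is at most $4m^2WL\tau/Q=\tau$.

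*Case (b). The ends $u,v$ are not adjacent in the resonance graph.* Both ends are rare. Any two of their common due times therefore differ by $aT_u=bT_v$ with $\max(a,b)>M$, and hence by more than $MW/2$. The pair has at most $1+2\tau/(MW)\le3\tau/(MW)$ common due times in $(0,\tau]$. At most $mWD^m$ pairs of internal vertices are joined by a forward path. The number of these segments is at most $3mD^m\tau/M=\tau$.

Thus $\sum_tg_t\le2\tau$. Moreover, $\sum_t\chi_t\le L\tau$ and $\sum_tn_t\ge(m-1)\tau/2$. Summing (6) gives

$$2\sum_t(z_t+\eta_t)\ge\Big(\frac{m-1}2-L-2\Big)\tau\ge\frac{m\tau}4.\qquad\square$$

### 4.2. The Recursive Construction

*Proof of Theorem 5.* Let $G_0$ be one edge of length 1, with the depot at one end. Obtain $G_k$ by replacing each edge of $G_{k-1}$ with a copy of $\Gamma$ whose terminals are the ends of that edge. The new edges are the *children* of the old one, and each has length $m^{-k}$. The new vertices are the retailers of *level* $k$. Distances are shortest path distances in $G_L$. There are between $2^L$ and $(mQ)^L$ retailers, as required.

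Let $N_k$ be the set of retailers of level $k$. Put

$$\theta_k=WQ^{k-1},\qquad H_i=\frac1{L|N_k|\theta_k}\quad(i\in N_k).$$

**A dynamic policy.** The edges of $\Gamma$ decompose into $Q$ monochromatic $s$–$s'$ paths. Number them from 0 to $Q-1$, with the paths of each color consecutive. The $W$ paths of one color visit every internal vertex once.

At an integer time with base-$Q$ digits $j_1,j_2,\dots$, listed from the least significant, drive from the depot to the other end of $G_0$. Use path $j_k$ in every copy of level $k$ that is traversed. Replenish every retailer on the way, and return. This costs at most 2 per period.

Each copy of level $k$ is traversed once every $Q^{k-1}$ periods, and its paths are used in cyclic order. Hence consecutive visits to a retailer of level $k$ are less than $2\theta_k$ apart. The holding cost is at most 2, and $Z^*\le4$.

**Stationary policies.** Take a stationary policy, normalized so that $B=1/8$. Choose a level $k$ uniformly and then a retailer $i\in N_k$ uniformly. The mean of $T_i/\theta_k$ is $B$, so $T_i>\theta_k$ with probability at most $1/8$.

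Call an edge of $G_{k-1}$ *active* if at least half of the internal vertices of the copy replacing it have $T_i\le\theta_k$. Let $e_0$ be the edge of $G_0$, and let $e_k$ be a uniformly random child of $e_{k-1}$. Then

$$\sum_{k=1}^L\Pr(e_{k-1}\text{ is active})\ge\frac{3L}4.\tag{7}$$

Let $\tau$ be a multiple of $MWQ^L$, and view all tours as closed walks in $G_L$. Say that an edge $e$ of $G_k$ is *crossed* at time $t$ if the edges used at that time contain a path between the ends of $e$ that consists of descendants of $e$. Here an edge of $G_L$ counts as its own descendant.

The descendants of an edge meet the rest of $G_L$ only at the two ends of that edge. This has two consequences. First, an edge is crossed exactly when its crossed children connect its ends. Second, a retailer replenished at time $t$ is connected to a terminal of its copy by crossed edges of that copy. For the latter, follow a simple path from the retailer to the depot until it first reaches such a terminal.

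For an edge $e$ of $G_k$, define

$$x(e)=\frac{Q^k}\tau\#\{t\in(0,\tau]:e\text{ is crossed at }t\}.$$

Write $X_k=x(e_k)$ and $\rho=E(X_L)$. The graph $G_L$ has $(mQ)^L$ edges of length $m^{-L}$, so $\rho$ is at most the average ordering cost over $(0,\tau]$.

Crossing an edge requires crossing at least $m$ of its $mQ$ children. Hence $X_0,\dots,X_L$ is a nonnegative submartingale.

Suppose that $e_{k-1}$ is active and $X_{k-1}\le L$. Thin the progressions in its copy, measure time in units of $Q^{k-1}$, and let $F_t$ be the set of crossed children. Lemma 2 applies with $\xi=X_{k-1}$ and gives

$$E(X_k-X_{k-1}\mid e_{k-1})+E\big(X_k\mathbf 1\{X_k>L\}\mid e_{k-1}\big)\ge\frac18.\tag{8}$$

Let $\sigma$ be the first index with $X_\sigma>L$, and let $\sigma=\infty$ if there is none. The submartingale property gives

$$E\big(X_\sigma\mathbf 1\{\sigma\le L\}\big)\le\rho,\qquad\Pr(\sigma\le L)\le\rho/L.$$

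Integrate (8) over the event that $\sigma\ge k$ and $e_{k-1}$ is active, and sum over $k$. The first terms total at most $\rho$, because all conditional increments are nonnegative. The second terms total at most $E(X_\sigma\mathbf 1\{\sigma\le L\})\le\rho$. By (7), the probabilities of the events total at least $3L/4-\rho$. Therefore

$$2\rho\ge\frac18\Big(\frac{3L}4-\rho\Big),$$

which gives $\rho\ge3L/68>L/32$. This holds for arbitrarily large $\tau$, so $A\ge L/32$. We conclude that $AB\ge L/256$ and $A+B\ge\sqrt L/8$. □

### 4.3. Computing a Good Dynamic Policy

Although routing has exponentially many order types, Algorithm A can be applied to it through a known decomposition theorem.

**Proposition 2.** *For the JRP with routing costs and a variable base period, a policy of cost at most $(2+\varepsilon)Z^*$ can be computed in polynomial time.*

*Proof.* Work on the complete graph of the retailers and the depot, with edge lengths $c_e$. Let $\delta(U)$ denote the set of edges leaving $U$. Minimize $c\cdot x+\sum_iH_i/f_i$ over $x\ge0$ and $f>0$, subject to

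$$x(\delta(\{i\}))=2f_i,\qquad x(\delta(U))\ge2f_i\quad(i\in U\subseteq N).$$

The edge and visit frequencies of any solution of $(P)$ are feasible, so the optimal value is at most $Z^*$. The cut constraints can be separated by minimum cut computations, so the program can be solved within a factor $1+\varepsilon$.

Blauth and Nägele (2023), building on Bang-Jensen, Frank and Jackson (1995), prove the following. Given such a pair $(x,f)$, scaled so that $f\le1$ and the depot has degree at most 2, one can compute in polynomial time a weighted family of trees containing the depot. The trees have total weighted length at most $c\cdot x$, and those containing retailer $i$ have total weight $f_i$.

Undo the scaling, and double each tree to obtain a tour. This gives a solution of $(P)$ with ordering cost at most $2c\cdot x$ and $T_i=1/f_i$. Apply Algorithm A with $\alpha=1$, derandomize, and rescale $\varepsilon$. □

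## 5. CONCLUDING REMARKS

The near-optimality of stationary policies depends on the structure of the ordering cost, even under constant demand. For subadditive costs the worst-case loss is $\Theta(\sqrt{\log n})$, and allowing arbitrary intervals and phases does not improve this order over power-of-two policies. In the JRP, a constant guarantee is restored by placing each order type periodically and letting the intervals of the items vary. Our separations are asymptotic: we have not optimized their constants, and the instances are very large.

The constant ratios of §2 do not extend to all networks unless P = NP. Consider a serial system in which only the first stage has a positive echelon holding cost. Let $P$ be the full path and $\kappa$ the cost of a cheapest cover of $N$. Under an ordering cost rate $A$, the orders in $(t-x,t]$ cover $N$ for at most a fraction $Ax/\kappa$ of the times $t$. The mean of $a_P$ is then at least $\kappa/(2A)$, and a common cycle attains this value. Hence $Z^*=2\sqrt{H_P\kappa}$. Since set cover is NP-hard to approximate within $(1-\varepsilon)\ln n$ (Dinur and Steurer 2014), a ratio of $o(\sqrt{\log n})$ is excluded.

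Two questions remain open for routing costs. Theorems 3 and 5 leave the price of stationarity between the orders $(\log n/\log\log n)^{1/4}$ and $(\log n)^{1/2}$. We also do not know whether it is bounded in the Euclidean plane.
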